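# Sharp derivative matching orders for universal moment closures of polynomial stochastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** One measure of a moment closure is the number of time derivatives of the true moments that it reproduces at a deterministic initial state. For stochastic differential equations, Ghusinga et al. proved that the separable derivative matching closure reproduces two. We show that at truncation order $M$ it reproduces $M$, for polynomial and trigonometric dynamics and initial states whose non-angular coordinates are nonzero. We then study all smooth closures that are independent of the system's coefficients, for polynomial systems with drift, diffusion and finitely many fixed jump vectors. Such a closure can match $N$ derivatives throughout the class if and only if an explicit Hermite interpolation problem is solvable in degree $M$. In that case a polynomial closure does so at every deterministic initial state. The least such $M$ is $N$ for diffusions and $2N-1$ for birth–death processes. It is of order $N^2$ when integer jumps are combined with continuous motion. Throughout, the moments are assumed to be finite and to satisfy the moment equations.

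## I. Introduction

Many questions about a stochastic model concern only its mean, its variance and a few further moments. For polynomial dynamics these obey linear differential equations, which in general involve moments of higher order. A *moment closure* retains the moments up to some order $M$ and replaces the others by functions of them [2]. A classical example sets the higher cumulants to zero [3]. The accuracy of closures has been studied for large system size [4] and through worst-case bounds for the chemical master equation [5]. Convergence as $M\to\infty$ was recently proved for a class of elliptic diffusions on the torus with smooth positive initial densities [6].

Derivative matching fixes $M$ and asks that the closed and exact dynamics have the same time derivatives at the initial time [7]. Singh and Hespanha used this criterion to derive a separable closure for discrete-state systems, where the matching is approximate [8]–[10]. Konkoli used it to analyze a closure for nearly Poisson distributions [11]. The work closest to ours is that of Ghusinga, Soltani, Lamperski, Dhople and Singh [1]. They proved that for stochastic differential equations (SDEs) the separable closure of order $M\ge2$ matches two derivatives exactly. They observed without proof that its exponents are integers, and left hybrid systems for future work.

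We first raise their count from two derivatives to $M$ (Theorem 1). The separable closure is *universal*, in that it does not depend on the coefficients of the system. Our main result, Theorem 2, determines how many derivatives any smooth universal closure can match for polynomial systems with a given finite set of jump vectors. It also constructs a closure that attains this number. Some consequences are listed below.

| Class of polynomial systems | Least $M$ that matches $N$ derivatives |
|---|---|
| Diffusions | $N$ |
| Birth–death processes, in any dimension | $2N-1$ |
| Pure jump processes with fixed integer jumps | $\Theta(N)$ |
| Fixed integer jumps with drift, or with drift and diffusion | $\Theta(N^2)$ |

Thus the count in Theorem 1 is optimal, and exact matching to any order is possible for discrete-state and hybrid systems. The lower bounds need universality. If the closure may depend on the coefficients, then $M=2$ suffices for every $N$, provided the noise does not vanish at the initial state (Theorem 3).

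We use two known ideas. The first is the recursion for cumulants obtained by taking the logarithm of the backward equation; see [12], [13], and [14] for processes with jumps. The diffusion case of Lemma 2 is a short-time form of that recursion. The second is the correspondence between interpolation conditions and exponential polynomials [15].

Section II sets up the moment equations. Section III contains the results and their proofs, Section IV gives examples, and Section V concludes.

*Notation:* Expectation is written $\langle\cdot\rangle$, and $\tau=t-t_0$. For multi-indices, $|m|=\sum_l|m_l|$ and $\binom mp=\prod_l\binom{|m_l|}{|p_l|}$. We write $p\preceq m$ if each $p_l$ lies between $0$ and $m_l$. The space of polynomials in $n$ variables of degree at most $M$ is $P_M$.

## II. Moment Dynamics of a Jump Diffusion

Let $S\subset\mathbb R^n\setminus\{0\}$ be finite. Consider a process that follows $dx=f(x,t)\,dt+g(x,t)\,dw$ between jumps and moves from $x$ to $x+s$ at rate $\lambda_s(x,t)$, for $s\in S$. The Wiener process $w$ may have any dimension. The rates must be nonnegative on the states that the process can visit. With $G=gg^\top$ and $\Delta_sh(x)=h(x+s)-h(x)$, the generator is

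$$Lh=f\cdot\nabla h+\tfrac12\operatorname{tr}(G\nabla^2h)+\sum_{s\in S}\lambda_s\Delta_sh.\tag{1}$$

The system has *type* $(r,S)$ if the differential part of $L$ has order at most $r\in\{0,1,2\}$. So $r=1$ means $G=0$, and $r=0$ means $G=0$ and $f=0$. SDEs have type $(2,\emptyset)$, and reaction networks have type $(0,S)$. We exclude the trivial type $(0,\emptyset)$.

The system is *polynomial* if $f$, $G$ and the $\lambda_s$ are polynomials in $x$ with coefficients smooth in $t$. Its moments are $\mu_m=\langle x^m\rangle$.

For SDEs we also allow trigonometric terms. Declare some coordinates to be angles. Put $z_l=e^{\mathrm ix_l}$ for these and $z_l=x_l$ for the others, and let the exponents of angles range over $\mathbb Z$. In a *mixed SDE*, the entries of $f$ and $G$ are finite linear combinations of the $z^m$, with coefficients smooth in $t$. Its moments are $\mu_m=\langle z^m\rangle$.

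**Standing assumption.** The initial state $x(t_0)=x_0$ is deterministic. On some interval starting at $t_0$, all moments are finite and continuous, and $\frac d{dt}\langle h\rangle=\langle Lh\rangle$ for each monomial $h=x^m$ or $h=z^m$.

By induction, the moments are then smooth on that interval, and

$$\frac{d^j}{dt^j}\langle h\rangle\Big|_{t_0}=\big((\partial_t+L)^jh\big)(x_0,t_0).\tag{2}$$

The vector $\mu=(\mu_m)_{1\le|m|\le M}$ satisfies

$$\dot\mu=a+A\mu+B\bar\mu,\tag{3}$$

where $a,A,B$ are smooth in $t$ and $\bar\mu$ consists of finitely many higher moments. A *closure of order $M$* assigns a function $\phi_{\bar m}$ of the retained moments to each $\bar m$ with $|\bar m|>M$. It gives the closed dynamics

$$\dot\nu=a+A\nu+B\phi(\nu),\qquad \nu(t_0)=\mu(t_0).\tag{4}$$

We consider closures that are smooth near $\mu(t_0)$. A closure *matches $N$ derivatives* if the first $N$ derivatives of $\mu$ and $\nu$ agree at $t_0$, or equivalently if $\mu-\nu=O(\tau^{N+1})$. It is *universal* if the same functions $\phi_{\bar m}$ are used for all systems of a given type.

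**Lemma 1.** *If $\bar\mu(t)-\phi(\mu(t))=O(\tau^N)$, then the closure matches $N$ derivatives.*

*Proof.* Subtracting (4) from (3) gives $\|\dot\mu-\dot\nu\|\le C\|\mu-\nu\|+C\tau^N$ near $t_0$. Apply Grönwall's inequality. ∎

## III. Derivative Matching to Arbitrary Order

### A. The short-time expansion

For $y\in\mathbb R^n$, let $\ell(y)$ be the least $i\ge1$ such that $y$ is a sum of $i$ elements of $S$, with repetitions allowed. Put $\ell(y)=\infty$ if there is none. Note that $\ell(0)\ge2$. Let $\rho_j=j+1$ if $r=2$, and $\rho_j=1$ otherwise. For $j\ge0$, define

$$H_j=\{(0,k):|k|\le\rho_j\}\ \cup\ \{(y,k):\ell(y)\le j,\ |k|\le r(j-\ell(y))\},\tag{5}$$

where $k\in\mathbb Z_{\ge0}^n$. These sets are finite and increase with $j$.

A pair $(y,k)$ represents both the datum $\partial^kq(y)$ of a polynomial $q$ and the function $\theta^ke^{y\cdot\theta}$. The two are linked by

$$\partial_\theta^m\big(\theta^ke^{y\cdot\theta}\big)\big|_{\theta=0}=(\partial^kx^m)(y).\tag{6}$$

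Let $V_j$ be the span of the functions $\theta^ke^{y\cdot\theta}$ with $(y,k)\in H_j$. Put $v_0=\theta\cdot x$, and define $v_j(x,t,\theta)$ by the identity of formal power series in $\tau$

$$\exp\Big(\sum_{j\ge0}\tau^jv_j\Big)=\sum_{j\ge0}\frac{\tau^j}{j!}(\partial_t+L)^je^{v_0}.\tag{7}$$

This definition requires no exponential moments.

**Lemma 2.** *For every operator (1) of type $(r,S)$ with smooth coefficients of arbitrary sign, $v_j(x,t,\cdot)\in V_j$. For type $(2,\emptyset)$, where $V_j=P_{j+1}$, this also holds locally, with complex coefficients, when $v_0=\theta\cdot\zeta(x)$ for a smooth $\mathbb C^n$-valued function $\zeta$.*

*Proof.* The series $u=\sum_j\tau^jv_j$ satisfies $\partial_\tau u=e^{-u}(\partial_t+L)e^u$. Writing $[\tau^j]$ for the coefficient of $\tau^j$, we obtain

$$\begin{aligned}(j+1)v_{j+1}={}&\partial_tv_j+f\cdot\nabla v_j+\tfrac12\operatorname{tr}(G\nabla^2v_j)+\tfrac12\sum_{i=0}^j\nabla v_i^\top G\,\nabla v_{j-i}\\&+\sum_{s\in S}\lambda_s\,[\tau^j]\Big(e^{s\cdot\theta}\exp\Big(\sum_{i\ge1}\tau^i\Delta_sv_i\Big)-1\Big).\end{aligned}\tag{8}$$

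Let $J_j$ be the span associated with the second set in (5), so that $V_j=P_{\rho_j}+J_j$. Put $W_j=P_{rj}+J_j$. Since $\ell$ is subadditive,

$$J_iJ_j\subset J_{i+j},\qquad P_{ri}J_j\subset J_{i+j},\qquad W_iW_j\subset W_{i+j}.\tag{9}$$

We prove by induction that $v_j\in V_j$, and that $v_j\in W_j$ when $j\ge1$. For $r\ge1$ the second claim follows from the first, because $\rho_j\le rj$. All these spaces have finite dimension, so derivatives and differences in $(x,t)$ preserve membership.

The first three terms of (8) lie in $V_j$. The quadratic term occurs only for $r=2$. In that case $P_{i+1}\subset P_{2(i+1)}$, so (9) gives

$$V_iV_{j-i}\subset P_{j+2}+P_{i+1}J_{j-i}+P_{j-i+1}J_i+J_j\subset V_{j+1}.$$

In the jump term, the coefficient of $\tau^j$ in the inner exponential lies in $W_j$, and $e^{s\cdot\theta}\in J_1$. Hence that term lies in $P_0+J_{j+1}\subset V_{j+1}\cap W_{j+1}$. When $r=0$, the only other term is $\partial_tv_j$, which is zero for $j=0$ and lies in $W_j$ otherwise. This completes the induction.

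Without jumps, the argument uses only that $v_0$ is linear in $\theta$. This proves the last assertion. ∎

The next lemma is a converse: every datum in $H_j$ can be detected by operators of the given type. Let $\mathcal L$ be the vector space of operators (1) of type $(r,S)$ with time-independent real polynomial coefficients. Here $G$ is symmetric, and no sign conditions are imposed. Fix $x_0$, and let $\mathcal L_0\subset\mathcal L$ consist of the operators whose coefficients vanish at $x_0$. Define the decreasing sequence of polynomial ideals

$$I_j=\{q:\ \partial^kq(x_0+y)=0\text{ for all }(y,k)\in H_j\}.$$

**Lemma 3.** *Let $j\ge1$ and $q\in I_{j-1}$. Then $q\in I_j$ if and only if*

$$(L_1L_0^{j-1}q)(x_0)=0\quad\text{for all }L_1\in\mathcal L,\ L_0\in\mathcal L_0.\tag{10}$$

*Proof.* Translate so that $x_0=0$. Apply Lemma 2 to $L_0+\varepsilon L_1$, and differentiate (7) in $\varepsilon$ at $\varepsilon=0$ and $x=0$. A product of operators whose leftmost factor is $L_0$ gives zero at the origin. Therefore

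$$(L_1L_0^{j-1}e^{\theta\cdot x})(0)=j!\,\partial_\varepsilon v_j\in V_j.$$

By (6), the functional in (10) is a linear combination of the data in $H_j$. So it vanishes on $I_j$.

Conversely, assume (10). The first set in (5) imposes new conditions only when $r=2$. For a unit vector $\xi$, take $L_1=\partial_\xi^2$ and $L_0=(\xi\cdot x)\partial_\xi^2$. On the line $x=u\xi$ these act as $\partial_u^2$ and $u\partial_u^2$, and $u\partial_u^2u^i=i(i-1)u^{i-1}$. Thus (10) reads $j!\,\partial_\xi^{j+1}q(0)=0$. As $\xi$ is arbitrary, all derivatives of $q$ of order $j+1$ vanish at $0$.

For the second set in (5), we use induction on $\ell=\ell(y)\le j$. Write $y=s_1+\dots+s_\ell$ and $y_i=s_1+\dots+s_i$. By minimality, $\ell(y_i)=i$, so the $y_i$ are distinct. Minimality also gives $y_i\ne0$ for $i<\ell$, and $y_1\ne0$ in every case.

Let $K$ be $0$, $b\partial_\xi$ or $b\partial_\xi+c\partial_\xi^2$, according as $r$ is $0$, $1$ or $2$. Choose $L_0\in\mathcal L_0$ whose coefficients agree through order $2j$ at each $y_i$ with those of

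$$\mathbf 1_{\{i=1\}}K+\mathbf 1_{\{i<\ell\}}\Delta_{s_{i+1}}.$$

This is possible because polynomials can take prescribed derivatives at finitely many points. If $y_\ell=0$, the operator prescribed there is zero, which is consistent with $L_0\in\mathcal L_0$.

Take $L_1=\Delta_{s_1}$. Since $(L_0^{j-1}q)(0)=0$, condition (10) gives $(L_0^{j-1}q)(y_1)=0$. Computing this value differentiates the coefficients of $L_0$ fewer than $2j$ times. We may therefore let $L_0$ act on the Taylor expansions at $y_1,\dots,y_\ell$ as an upper bidiagonal matrix. Its superdiagonal entries are $1$. Its first diagonal entry is $K$ plus a constant, and its other diagonal entries are constants. The first row of its $(j-1)$th power gives

$$\sum_{i=1}^{\ell}\big(F_i(K)q\big)(y_i)=0,$$

where $F_i$ is a monic polynomial of degree $j-i$.

For $i<\ell$, the operator $F_i(K)$ has order at most $r(j-i)$, so its term vanishes by the induction on $\ell$. For $i=\ell$, the nonleading powers of $K$ contribute nothing, because $q\in I_{j-1}$. Hence $(K^{j-\ell}q)(y)=0$.

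If $\ell=j$, this says $q(y)=0$, as required. If $\ell<j$, varying $b,c,\xi$ shows that the derivatives of $q$ at $y$ vanish in every order $i$ with $j-\ell\le i\le r(j-\ell)$. The other required orders are at most $r(j-1-\ell)$, and are covered by $q\in I_{j-1}$. ∎

### B. The separable closure

The closure of [1], [9], [10] is a product of powers of the retained moments. For $\bar m\in\mathbb Z_{\ge0}^n$, its exponents are the unique solution of the triangular system

$$\binom{\bar m}{k}=\sum_{1\le|p|\le M}\alpha_p\binom pk,\qquad 1\le|k|\le M,\tag{11}$$

where $p,k\in\mathbb Z_{\ge0}^n$. A negative exponent of an angle is handled by changing the sign of that angle.

**Theorem 1.** *For $M\ge1$, the separable closure is*

$$\phi_{\bar m}(\mu)=\prod_{\substack{p\preceq\bar m\\1\le|p|\le M}}\mu_p^{\alpha_p},\qquad \alpha_p=(-1)^{M-|p|}\binom{|\bar m|-|p|-1}{M-|p|}\binom{\bar m}{p}\in\mathbb Z.\tag{12}$$

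*It matches $M$ derivatives for every polynomial or mixed SDE and every $x_0$ whose non-angular coordinates are nonzero.*

*Proof.* Fix $\bar m$. After changing the signs of some angles, we may assume $\bar m\in\mathbb Z_{\ge0}^n$. For $q\in P_M$, Newton's interpolation formula gives

$$q(\bar m)=\sum_{|k|\le M}\binom{\bar m}k\sum_{p\preceq k}(-1)^{|k|-|p|}\binom kp q(p).$$

Only indices $p\preceq\bar m$ contribute. Using $\binom{\bar m}k\binom kp=\binom{\bar m}p\binom{\bar m-p}{k-p}$ and Vandermonde's identity, the coefficient of $q(p)$ is

$$\binom{\bar m}p\sum_{i=0}^{M-|p|}(-1)^i\binom{|\bar m|-|p|}{i},$$

which equals the number $\alpha_p$ in (12). Therefore

$$q(\bar m)=\sum_{p\ne0}\alpha_pq(p)\qquad\text{whenever }q\in P_M\text{ and }q(0)=0.\tag{13}$$

Taking $q$ to be the binomial polynomial of index $k$ proves (11).

Near $x_0$, write $z_l=e^{\zeta_l(x)}$, where $\zeta_l$ is $\mathrm ix_l$ or a branch of $\log x_l$. Take $v_0=\theta\cdot\zeta$. By (2) and (7), the Taylor series of $\mu_p$ is $\exp\big(\sum_j\tau^jv_j(x_0,t_0,p)\big)$. By Lemma 2, $v_j$ has degree at most $j+1$ in $\theta$. It vanishes at $\theta=0$ because $L1=0$.

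So (13) applies to $v_0,\dots,v_{M-1}$, and $\mu_{\bar m}-\phi_{\bar m}(\mu)=O(\tau^M)$. The initial moments are nonzero, so the closure is smooth near them. Lemma 1 completes the proof. ∎

**Remark 1.** Formula (12) proves the integrality observed in [1, Remark 3]. Its scalar case with $\bar m=M+1$ appears in [8]. The restriction on $x_0$ is needed because some exponents are negative.

### C. The optimal universal closure

Let $M^*(N)$ be the least $M$ such that every polynomial has the same data on $H_{N-1}$ as some element of $P_M$. This is the least degree in which the Hermite problem $H_{N-1}$ is always solvable. It is finite, depends only on $N$ and the type, and can be found by a rank computation.

Suppose $M\ge M^*(N)$. For each $\bar m$ with $|\bar m|>M$, choose an interpolant $\sum_p\beta_{\bar m,p}x^p\in P_M$ of $x^{\bar m}$ on $H_{N-1}$. Its constant term is zero, because $(0,0)\in H_{N-1}$. Convert the retained moments to cumulants $\kappa_p$, set

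$$\kappa_{\bar m}:=\sum_{1\le|p|\le M}\beta_{\bar m,p}\,\kappa_p\qquad(|\bar m|>M),\tag{14}$$

and convert back to moments. Both conversions are polynomial, so this defines a polynomial universal closure. We call it the *interpolation closure*.

Write $\delta(x)=(x^m)_{1\le|m|\le M}$ for the moment vector of a point $x$.

**Theorem 2.** *Fix a type $(r,S)$ and integers $M,N\ge1$. The following are equivalent.*

*(i) $M\ge M^*(N)$.*

*(ii) Some polynomial universal closure of order $M$ matches $N$ derivatives for all polynomial systems of this type and all deterministic initial states.*

*(iii) For some nonempty open set $\Omega\subset\mathbb R^n$, some universal closure of order $M$, smooth near $\delta(\Omega)$, matches $N$ derivatives for all time-invariant polynomial systems of this type started in $\Omega$.*

*When these hold, the interpolation closure satisfies (ii).*

*Proof.* Assume (i). Differentiating (7) at $\theta=0$ and using (2) shows that the true cumulant $\kappa_m(t)$ has Taylor series $\sum_j\tau^j\partial_\theta^mv_j(x_0,t_0,0)$. For $j\le N-1$, Lemma 2 and (6) give

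$$[\tau^j]\kappa_m=\sum_{(y,k)\in H_{N-1}}c_{j,y,k}\,(\partial^kx^m)(y),$$

with constants $c_{j,y,k}$ independent of $m$. Thus the true cumulants satisfy (14) up to $O(\tau^N)$. Moments are polynomials in cumulants, so $\bar\mu-\phi(\mu)=O(\tau^N)$. Lemma 1 gives (ii).

Clearly (ii) implies (iii). We now assume (iii) and prove (i).

Define a linear functional $\Lambda_\nu$ on polynomials. It sends $1$ to $1$, sends $x^m$ to $\nu_m$ for $1\le|m|\le M$, and sends $x^m$ to $\phi_m(\nu)$ for $|m|>M$. Take $t_0=0$. The closed dynamics are

$$\frac d{dt}\Lambda_\nu(h)=\Lambda_\nu(Lh)\quad(h\in P_M),\qquad\nu(0)=\delta(x_0),$$

and they make sense for every $L\in\mathcal L$. Matching means that

$$\frac{d^i}{dt^i}\Lambda_{\nu(t)}(h)\Big|_{t=0}=(L^ih)(x_0),\qquad h\in P_M,\quad 1\le i\le N.\tag{15}$$

*Step 1: identity (15) holds for all $L\in\mathcal L$ and $x_0\in\Omega$.* It is assumed only for processes that satisfy the standing assumption. However, on each finite-dimensional subspace of $\mathcal L$, both sides are polynomials in $L$ of degree at most $N$. We use this to extend it.

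Suppose $r\ge1$. Put $Q=1+\|x\|^2$, and choose an integer $D$ such that $2D$ bounds the degrees of the coefficients of $L$. Let $L^\sharp$ have drift $-Q^{D+1}x$, jump rates $Q^D$, and, if $r=2$, diffusion matrix $Q^DI$.

For large $c$, the rates of $L+cL^\sharp$ are positive. If $r=2$, put $Z=(x^k)_{|k|\le D}\otimes I$, and write $G=Z^\top CZ$ and $Q^DI=Z^\top C_0Z$. Here $C$ is a constant symmetric matrix and $C_0$ is positive diagonal. For large $c$ the diffusion matrix is then $gg^\top$, where $g=Z^\top(C+cC_0)^{1/2}$ is polynomial. Moreover, for every integer $i\ge1$,

$$(L+cL^\sharp)Q^i=-2ic\|x\|^2Q^{D+i}+O(Q^{D+i})$$

is bounded above. Apply Dynkin's formula up to the exit time from a large ball. It shows that the process does not explode, and that its stopped moments of every order are bounded on bounded time intervals, uniformly in the ball. By uniform integrability, the standing assumption holds. So (15) holds for $L+cL^\sharp$ for all large $c$, and hence for $c=0$.

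Suppose $r=0$. Choose a polynomial $\chi$ with $\chi(x_0)=0$ and with $\chi(x_0+y)=\ell(y)$ whenever $y\ne0$ and $\ell(y)\le N+1$. Consider the rates $(1-b\chi)(\lambda_s+c)$. Let $b=1/i$ with $1\le i\le N+1$, and let $c$ be large. The rates are then nonnegative on the finite set $\{x_0\}\cup\{x_0+y:\ell(y)\le i\}$, and the process cannot leave that set. So (15) holds. The difference of its two sides is a polynomial in $(b,c)$ of degree at most $N$ in $b$. It vanishes at $N+1$ values of $b$ for all large $c$, so it vanishes identically. Now take $b=c=0$.

*Step 2: the derivative of the closure is a projection.* There are $E\in\mathcal L$ and $h_*\in P_1$ with $Eh_*=1$. If $r\ge1$, take $E=\partial_1$ and $h_*=x_1$. Otherwise take $E=\Delta_s$ and $h_*=s\cdot x/\|s\|^2$. Applying (15) with $i=1$, $L=qE$ and $h=h_*$ gives

$$\Lambda_{\delta(x)}(q)=q(x)\qquad\text{for all polynomials }q\text{ and all }x\in\Omega.\tag{16}$$

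Fix $x_0\in\Omega$, and define

$$\pi q=q(x_0)+\sum_{1\le|m|\le M}\frac{\partial\Lambda_\nu(q)}{\partial\nu_m}\Big|_{\nu=\delta(x_0)}(x^m-x_0^m),\qquad Rq=q-\pi q.$$

The map $\pi$ is linear, takes values in $P_M$ and is the identity on $P_M$. Hence $R^2=R$. Differentiating (16) shows that $Rq$ and its gradient vanish at $x_0$. So the range of $R$ lies in $I_0$.

*Step 3: perturbation of a system at rest.* Let $L_0\in\mathcal L_0$ and $L_1\in\mathcal L$, and let $\nu^\varepsilon$ solve the closed dynamics for $L_0+\varepsilon L_1$. By (16), $\nu^0(t)\equiv\delta(x_0)$. For $h\in P_M$, put $\eta_t(h)=\partial_\varepsilon\Lambda_{\nu^\varepsilon(t)}(h)|_{\varepsilon=0}$. The chain rule gives

$$\frac d{dt}\eta_t(h)=\eta_t(\pi L_0h)+(L_1h)(x_0),\qquad\eta_0=0.$$

Differentiating (15) in $\varepsilon$ therefore yields

$$\big(L_1(\pi L_0)^ih\big)(x_0)=(L_1L_0^ih)(x_0),\qquad h\in P_M,\quad 0\le i\le N-1.$$

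Apply this to $h$ with $i=j$, and to $\pi L_0h$ with $i=j-1$. The left sides coincide, so

$$(L_1L_0^{j-1}RL_0h)(x_0)=0,\qquad h\in P_M,\quad 1\le j\le N-1.\tag{17}$$

*Step 4: the range of $R$ lies in $I_{N-1}$.* Suppose it lies in $I_{j-1}$, where $1\le j\le N-1$. Take $q$ in the range, so that $Rq=q$ and $q\in I_{j-1}$. Given $L_0\in\mathcal L_0$, put $\tilde L_0=L_0+qE$, which also lies in $\mathcal L_0$. We have

$$\tilde L_0^{j-1}-L_0^{j-1}=\sum_{i=0}^{j-2}L_0^i\,(qE)\,\tilde L_0^{j-2-i}.$$

For each $i$ in this sum, the range of $qE$ lies in the ideal $I_{j-1}\subset I_{i+1}$. By Lemma 3, the functionals $(L_1\tilde L_0^{j-1}\,\cdot\,)(x_0)$ and $(L_1L_0^{j-1}\,\cdot\,)(x_0)$ are therefore equal.

Now subtract (17) for $L_0$ from (17) for $\tilde L_0$, with $h=h_*$. Since $R(\tilde L_0-L_0)h_*=Rq=q$, we get $(L_1L_0^{j-1}q)(x_0)=0$. This holds for all $L_1$ and $L_0$, so Lemma 3 gives $q\in I_j$.

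By induction, every polynomial $q$ differs from $\pi q\in P_M$ by an element of $I_{N-1}$. Translating by $x_0$ gives (i). ∎

**Corollary 1.** *The threshold $M^*(N)$ has the following properties.*

*(a) For SDEs, $M^*(N)=N$.*

*(b) If $n=1$, then $M^*(N)=\#H_{N-1}-1$.*

*(c) If $\emptyset\ne S\subset\mathbb Z^n$ and $\omega=\max_{s\in S}\|s\|_1$, then*

$$\max\Big\{N,\ 1+\frac{rN(N-1)}2\Big\}\le M^*(N)\le\big(2\omega(N-1)+1\big)\big(r(N-1)+1\big).$$

*(d) If $r=0$ and $S$ consists of the coordinate unit vectors and their negatives, then $M^*(N)=2N-1$.*

*Proof.* In (a), the data are all derivatives of order at most $N$ at the origin. Part (b) is univariate Hermite interpolation. For the rest, put $j=N-1$. Since $M^*(1)=1$, we may assume $j\ge1$.

For the lower bound in (c), fix $s\in S$ and restrict to the line $\mathbb Rs$. Since $\ell(is)\le i$, the points $0,s,\dots,js$ carry at least

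$$\rho_j+1+\sum_{i=1}^j\big(r(j-i)+1\big)$$

univariate Hermite conditions, whose data can be arbitrary. This number cannot exceed $M^*(N)+1$. It equals $N+1$ for $r=0$ and $2+rN(N-1)/2$ for $r\ge1$. The latter is also at least $N+1$.

For the upper bound, order the integers as $0,1,-1,2,-2,\dots$. Let $\psi_i$ be the monic polynomial whose simple roots are the integers preceding $i$. Its degree is at most $2|i|$. To each node $y$ of $H_j$ attach $\prod_l\psi_{y_l}(x_l)$, which has degree at most $D=2\omega j$. The matrix of values of these polynomials at the nodes has nonzero diagonal. It is triangular in any ordering that extends the product order. Hence there are $u_y\in P_D$ equal to $1$ at $y$ and $0$ at the other nodes.

If $r=0$, the polynomials $u_y$ and $x_lu_0$ solve the Hermite problem in degree $D+1$. If $r\ge1$, all data have order at most $rj$. The polynomials $u_y^{rj+1}h$, with $h\in P_{rj}$, have arbitrary data at $y$ and zero data at the other nodes. Their degree is less than $(D+1)(rj+1)$. This proves (c).

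In (d), the upper bound is (c) with $\omega=1$. A coordinate axis carries $2j+2$ conditions, which gives the lower bound. ∎

**Remark 2.** By (a), no smooth universal closure of order $M$ matches $M+1$ derivatives for all polynomial SDEs. So Theorem 1 is sharp. For SDEs with $N=M$, the interpolants in (14) are zero, and the interpolation closure is cumulant neglect. That closure therefore matches $M$ derivatives for polynomial SDEs even at states with zero coordinates.

**Remark 3.** The lower bound concerns the whole class, with coefficients of arbitrary degree. Smaller classes can do better, as Section IV-A shows, and closures that are singular at point masses are not covered. For polynomial closures it is enough to assume matching at $x_0\in\mathbb Z_{\ge0}^n$. Indeed, Step 1 treats each $x_0$ separately, and (15) is then a polynomial identity in $x_0$.

### D. Closures that depend on the coefficients

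For a single known system, the variance reveals the elapsed time. This removes the limit found above. Let

$$\Gamma(x)=\operatorname{tr}G(x,t_0)+\sum_{s\in S}\lambda_s(x,t_0)\|s\|^2,\qquad\sigma=\langle\|x\|^2\rangle-\|\langle x\rangle\|^2.$$

**Theorem 3.** *Fix a polynomial generator and an initial time $t_0$ with $\Gamma\not\equiv0$. For every $M\ge2$ and $N\ge1$, there is a closure of the form*

$$\phi_{\bar m}=\sum_{i=0}^{N-1}c_{\bar m,i}(\langle x\rangle)\,\sigma^i,\qquad c_{\bar m,i}\in\mathbb R[x,1/\Gamma],$$

*that matches $N$ derivatives from every $x_0$ with $\Gamma(x_0)\ne0$. It is polynomial if $\Gamma$ is constant.*

*Proof.* Let $\mathcal R=\mathbb R[x,1/\Gamma]$. By (2), the Taylor series of each moment, as a function of $x_0$, is an element of $\mathcal R[[\tau]]$. Also $\langle x\rangle=x_0+O(\tau)$ and $\sigma=\Gamma(x_0)\tau+O(\tau^2)$.

The ring $\mathcal R$ is closed under differentiation. So for $c\in\mathcal R$, the series $c(\langle x\rangle)\sigma^i$ lies in $\mathcal R[[\tau]]$ and begins with $c(x_0)\Gamma(x_0)^i\tau^i$. Define successively

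$$c_{\bar m,i}=\Gamma^{-i}\,[\tau^i]\Big(\mu_{\bar m}-\sum_{j<i}c_{\bar m,j}(\langle x\rangle)\sigma^j\Big)\in\mathcal R.$$

Each choice cancels one more Taylor coefficient. Thus $\mu_{\bar m}-\phi_{\bar m}(\mu)=O(\tau^N)$, and Lemma 1 applies. ∎

## IV. Analytical Validation

### A. Van der Pol oscillator and pendulum

Both examples of [1] have the form $dx_1=x_2\,dt$ and $dx_2=f_2(x,t)\,dt+c\,dw$, with $f_2$ affine in $x_2$ and $c$ constant. For such systems the separable closure matches $M+1$ derivatives, under the condition on $x_0$ in Theorem 1.

To see this, note that only the quadratic term of (8) raises the degree in $\theta$. That term involves only $\partial/\partial x_2$, and $\partial v_0/\partial x_2=\theta_2/x_2$. By induction, for $j\ge1$ the part of $v_j$ of degree $j+1$ is a multiple of $\theta_2^{j+1}$. So $v_M$ is a multiple of $\theta_2(\theta_2-1)\cdots(\theta_2-M)$ plus an element of $P_M$ that vanishes at $0$.

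The power of $x_2$ is raised only by the term $x_2\partial_1$ of $L$, and only when $m_1\ne0$. Hence every unclosed moment has $\bar m_2\le M$. The product above then vanishes at $\bar m$ and at every $p\preceq\bar m$, so (13) holds for $v_M$ as well. Lemma 1 gives the claim. In particular, the second-order separable closures used in [1] match three derivatives.

### B. Birth–death processes

For $n=1$, $r=0$ and $S=\{1,-1\}$, interpolation is reduction modulo $x^2\prod_{i=1}^{N-1}(x^2-i^2)$. With quadratic rates, as in the stochastic logistic model, only the moment of order $M+1$ needs closing. Formula (14) becomes

$$\kappa_4=\kappa_2\quad(M=3,\ N=2),\qquad\qquad\kappa_6=5\kappa_4-4\kappa_2\quad(M=5,\ N=3).$$

These closures match exactly at every initial population size.

As a check, consider independent deaths at unit rate, and put $b=1-e^{-\tau}$. The population is binomial. Up to $O(b^3)$, its cumulants are $\kappa_2=x_0(b-b^2)$, $\kappa_4=x_0(b-7b^2)$ and $\kappa_6=x_0(b-31b^2)$. These satisfy the second relation.

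### C. Unit jumps with a continuous drift

For $n=1$, $r=1$ and $S=\{1\}$, Corollary 1(b) gives $M^*(N)=1+N(N-1)/2$. For $N=3$ we reduce modulo $x^2(x-1)^2(x-2)$, which gives

$$\kappa_5=4\kappa_4-5\kappa_3+2\kappa_2.$$

For drift $-\gamma x$ and constant rate $\lambda$, the exact cumulants of order $m\ge2$ are $\lambda(1-e^{-m\gamma\tau})/(m\gamma)$. The two sides of the relation then differ by $-\lambda\gamma^2\tau^3/3+O(\tau^4)$, which is the predicted order.

## V. Conclusion

For polynomial systems with finitely many fixed jump vectors, one Hermite interpolation problem decides how many derivatives a smooth universal closure can match. Its solution supplies an optimal polynomial closure. For diffusions the answer is the truncation order $M$. The separable closure attains it when the non-angular initial coordinates are nonzero, and also matches $M$ derivatives for trigonometric dynamics.

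These results concern short times and deterministic initial states. They do not imply long-time accuracy or convergence as $M\to\infty$. It remains to find the corresponding thresholds for state-dependent resets and for classes with coefficients of bounded degree, such as bimolecular reaction networks.
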